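\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sg}{^{\langle p-1\rangle}}

\begin{document}
\title{About the regularity threshold for projection algorithms in $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, averaged projections converge locally whenever the uniform regularity constant $\hat\eta$ of the sets is positive. For nearest point projections in an infinite dimensional space $L_p$, $1<p<\infty$, $p\ne2$, we find the number $\sigma_p\in(0,1)$ that has to replace zero. If $\hat\eta>\sigma_p$, then sufficiently under-relaxed averaged projections converge locally linearly for arbitrary closed sets. If, in addition, each set is given by one nondegenerate smooth inequality, so do the unrelaxed averaged and cyclic projections. Both algorithms can diverge exponentially, with or without under-relaxation, on finite collections of half-spaces with $\hat\eta$ arbitrarily close to $\sigma_p$. A further example shows that the relaxation cannot be dropped for arbitrary closed sets.
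\end{abstract}

\section{Introduction}

The local theory of projection algorithms for nonconvex feasibility problems rests largely on \emph{uniform regularity}, also called \emph{transversality}, of a collection of closed sets $\bO=\{\Omega_1,\ldots,\Omega_m\}$ at a common point $\bar x$. The property is measured by a dual constant $\hat\eta=\hat\eta[\bO](\bar x)\in[0,1]$, and its basic theory \cite{Kru05,Kru09} is valid in every Asplund space.

The convergence results are less general. Lewis, Luke and Malick \cite{LLM} proved that, in a Euclidean space, averaged projections converge locally linearly if $\hat\eta>0$. Kruger and Thao obtained this in Hilbert spaces \cite[Corollary~7]{KT}. They also proved convergence of cyclic projections when $\hat c:=1-2\hat\eta^2<1/(m-1)$, one of the sets is super-regular, and the step lengths satisfy a monotonicity-type condition \cite[Theorem~3]{KT}. Later work removed the super-regularity for two sets \cite{DIL} and treated cyclic projections for several sets that all have some regularity \cite{DP,LTT}, again in Euclidean spaces.

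In \cite{KT}, the constant $\hat\eta$ and both algorithms are defined in a normed space, and an inner product is assumed only for the analysis. This raises the question of how much of the analysis survives without it. It has been known since Stiles \cite{Sti} that, outside Hilbert spaces, alternating projections onto two subspaces can miss the point of the intersection nearest to the starting point; see also \cite{BL}. Here we ask only for convergence to \emph{some} common point, and we look for the values of $\hat\eta$ that guarantee it. We are not aware of an earlier answer in any space $L_p$ with $p\ne2$.

Let $1<p<\infty$, $1/p+1/q=1$, and
\begin{equation}\label{sigmap}
\varphi_p(t):=\frac{|t(1-t)^{p-1}-(1-t)t^{p-1}|}{\bigl(t(1-t)^p+(1-t)t^p\bigr)^{1/q}},
\qquad
\sigma_p:=\max_{0<t<1}\varphi_p(t).
\end{equation}
For instance, $\sigma_2=0$ and $\sigma_4=(4/27)^{1/4}\approx0.62$. We prove the following in every infinite dimensional space $L_p$ with $p\ne2$, and also in the Schatten class $\mathcal S_p$.
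\begin{enumerate}
\item If $\hat\eta>\sigma_p$, then averaged projections with a sufficiently small relaxation parameter converge locally linearly for arbitrary closed sets. No relaxation is needed if $\hat\eta>4\sigma_p$ (Theorem~\ref{closed}).
\item If $\hat\eta>\sigma_p$ and each set is given by one nondegenerate $C^1$ inequality, then averaged and cyclic projections converge locally linearly without relaxation (Corollary~\ref{smooth}).
\item For every $\eta<\sigma_p$, there are finitely many half-spaces with $\hat\eta>\eta$ on which both algorithms, with any relaxation parameter in $(0,1]$, diverge exponentially from points arbitrarily close to $\bar x$ (Theorem~\ref{half}).
\item There are closed sets with $\hat\eta>\sigma_p$ on which unrelaxed averaged projections diverge in the same way (Theorem~\ref{saw}).
\end{enumerate}
Thus, $\sigma_p$ is the exact threshold in (ii) and in the first part of (i) when the number of sets is unrestricted. We also show that no equivalent norm lowers the threshold for averaged projections (Proposition~\ref{renorm}), and that \cite[Theorem~3]{KT} already fails for three half-spaces in $\ell_4^3$ (Example~\ref{three}).

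Section~\ref{S2} collects the definitions and a few basic facts. Section~\ref{S3} contains the inequality for the duality mapping that takes the place of the symmetry of the inner product. Convergence is proved in Section~\ref{S4}, and the examples are constructed in Section~\ref{S5}.

All spaces are considered over the reals. We write $\Sp$ for the unit sphere, $B_\delta(x)$ for a closed ball, and $\ip{\cdot}{\cdot}$ for the pairing between $X^*$ and $X$. For $s\in\R$, we set $s_+:=\max\{s,0\}$ and $s\sg:=|s|^{p-1}\operatorname{sgn}s$. The expectation is denoted by $\E$.

\section{Uniform regularity and projections in a Banach space}\label{S2}

Throughout, $\bO=\{\Omega_1,\ldots,\Omega_m\}$ ($m>1$) is a collection of closed sets in a Banach space $X$, and $\bar x\in C:=\bigcap_{i=1}^m\Omega_i$. Let
\[
N_\Omega(\omega):=\Bigl\{x^*\in X^*\Bigm|\limsup_{z\to\omega,\ z\in\Omega}\frac{\ip{x^*}{z-\omega}}{\|z-\omega\|}\le0\Bigr\}
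\]
be the Fr\'echet normal cone, and let $\widehat N_\Omega(\bar x,\delta)$ be the union of these cones over $\omega\in\Omega\cap B_\delta(\bar x)$. The \emph{uniform regularity constant} is
\begin{equation}\label{eta}
\hat\eta[\bO](\bar x):=\lim_{\delta\downarrow0}\inf\Bigl\{\Bigl\|\sum_{i=1}^mx_i^*\Bigr\|\Bigm| x_i^*\in\widehat N_{\Omega_i}(\bar x,\delta),\ \sum_{i=1}^m\|x_i^*\|=1\Bigr\},
\end{equation}
with $\inf\emptyset:=1$. We need the following consequence of the results of \cite{Kru05,Kru09}; see \cite[Proposition~2 and Theorem~1]{KT}.

\begin{proposition}\label{EB}
If $X$ is Asplund and $0<\alpha<\hat\eta[\bO](\bar x)$, then $\alpha\,d(x,C)\le\max_id(x,\Omega_i)$ for all $x$ near $\bar x$.
\end{proposition}

In the examples, constant \eqref{eta} is estimated as follows.

\begin{lemma}\label{cone}
Suppose $e\in\Sp$, $\eta\in(0,1]$, and $\Omega_i+tB_\eta(-e)\subset\Omega_i$ for all $t\ge0$ and all $i$. Then $\hat\eta[\bO](\bar x)\ge\eta$.
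\end{lemma}

\begin{proof}
A Fr\'echet normal $x_i^*$ to $\Omega_i$ is nonpositive on $B_\eta(-e)$, that is, $\ip{x_i^*}{e}\ge\eta\|x_i^*\|$. Adding these inequalities gives $\|\sum_ix_i^*\|\ge\eta\sum_i\|x_i^*\|$.
\end{proof}

Let $P_\Omega(x)$ be the set of points of $\Omega$ nearest to $x$ in the norm of $X$.

\begin{definition}
Given a \emph{relaxation parameter} $\lambda\in(0,1]$, the \emph{averaged projections} and the \emph{cyclic projections} are, respectively, the iterations
\[
x_{k+1}\in(1-\lambda)x_k+\frac\lambda m\sum_{i=1}^mP_{\Omega_i}(x_k)
\qquad\text{and}\qquad
x_{k+1}\in(1-\lambda)x_k+\lambda P_{\Omega_{k+1}}(x_k),
\]
where the indices of the sets are read modulo $m$. An algorithm \emph{converges locally linearly} at $\bar x$ if every sequence that it generates from a point $x_0$ in some neighbourhood of $\bar x$ satisfies $\|x_k-\tilde x\|=O(c^k)$ for some $\tilde x\in C$ and $c\in(0,1)$.
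\end{definition}

The algorithms of \cite{KT} correspond to $\lambda=1$. As in that paper, the convergence statements do not assert that nearest points exist. They do exist in finite dimensions, and for convex sets in reflexive spaces.

Suppose now that $X$ is uniformly smooth. Then $X$ is reflexive, hence Asplund, and $\frac12\|\cdot\|^2$ is Fr\'echet differentiable. Its derivative is the \emph{duality mapping} $J$: the functional $Jx$ is the only one with $\ip{Jx}{x}=\|x\|^2=\|Jx\|^2$. The mapping $J$ is uniformly continuous on bounded sets, and $J(tx)=tJx$ for $t\in\R$. The first order condition for minimizing $\frac12\|x-\cdot\|^2$ over $\Omega$ reads
\begin{equation}\label{normal}
\omega\in P_\Omega(x)\quad\Longrightarrow\quad J(x-\omega)\in N_\Omega(\omega).
\end{equation}

Hence, \eqref{eta} controls sums of the functionals $J(x-\omega_i)$, whereas the algorithms move along sums of the vectors $x-\omega_i$. As $J$ is not additive, the second sum can vanish while the first one is large. All the effects studied below come from this discrepancy.

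\section{Asymmetry of the duality mapping}\label{S3}

For a uniformly smooth space $X$, set
\begin{equation}\label{sigmaX}
\sigma(X):=\min_{\kappa\in\R}\ \sup_{x,y\in\Sp}\bigl(\ip{Jx}{y}-\kappa\ip{Jy}{x}\bigr).
\end{equation}
The supremum is a Lipschitz function of $\kappa$, and taking $y=\pm x$ shows that it is at least $|1-\kappa|$. So the minimum is attained. Let $\kappa$ be a minimizer and $\sigma:=\sigma(X)$. By homogeneity,
\begin{equation}\label{key}
\bigl|\ip{Jx}{y}-\kappa\ip{Jy}{x}\bigr|\le\sigma\|x\|\|y\|\quad(x,y\in X),
\qquad|1-\kappa|\le\sigma .
\end{equation}
In particular, $0<\kappa<2$ if $\sigma<1$. In a Hilbert space, $\sigma(X)=0$.

\begin{remark}
For $\kappa=1$, the supremum in \eqref{sigmaX} is the \emph{skewness} of Fitzpatrick and Reznick \cite{FR}. Restricted to pairs with $\ip{Jy}{x}=0$, it measures the asymmetry of Birkhoff orthogonality, cf.\ \cite{CW}. The free parameter $\kappa$ lets us keep, in $L_p$, the sharp constant for orthogonal pairs in an inequality valid for all pairs.
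\end{remark}

For $t\in(0,1)$, let $w_t$ be the random variable equal to $\alpha(1-t)$ with probability $t$ and to $-\alpha t$ with probability $1-t$, where $\alpha>0$ is a normalizing factor:
\begin{equation}\label{wt}
\E w_t=0,\qquad\E|w_t|^p=1,\qquad|\E w_t\sg|=\varphi_p(t).
\end{equation}
The sign of $\E w_t\sg$ is that of $(p-2)(1-2t)$. Since $w_t$ changes sign, $\varphi_p(t)<\E|w_t|^{p-1}\le1$. Moreover, $\varphi_p(t)=\varphi_p(1-t)$, and $\varphi_p(t)\to0$ as $t\downarrow0$ because $\min\{1,p-1\}>1/q$. Thus, the maximum in \eqref{sigmap} exists, and $0<\sigma_p<1$ for $p\ne2$.

The next lemma is proved by the classical reduction to two-point laws, which M\'ori used for centred moments; see the account in \cite{SS}. For $p=4$, cf.\ \cite{Pin}.

\begin{lemma}\label{moment}
If $\E|\xi|^p\le1$ and $\E\xi=0$, then $\E\xi\sg\le\sigma_p$.
\end{lemma}

\begin{proof}
By density and continuity, we can assume that $\xi$ is nonzero and takes finitely many values. Let its nonzero values be $a_i>0$ and $-b_j<0$, with probabilities $\alpha_i$ and $\beta_j$. Set $M:=\sum_i\alpha_ia_i=\sum_j\beta_jb_j$ and $\gamma_{ij}:=\alpha_i\beta_j(a_i+b_j)/M$. Let $\nu_{ij}$ be the probability law on $\{a_i,-b_j\}$ with mean zero. Away from $0$, the law of $\xi$ equals $\sum\gamma_{ij}\nu_{ij}$, so $\sum\gamma_{ij}\le1$. Each $\nu_{ij}$ is the law of a multiple of some $w_t$. By \eqref{wt} and H\"older's inequality,
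\[
\E\xi\sg\le\sigma_p\sum_{i,j}\gamma_{ij}\Bigl(\int|s|^p\,d\nu_{ij}(s)\Bigr)^{1/q}\le\sigma_p(\E|\xi|^p)^{1/q}\le\sigma_p.\qedhere
\]
\end{proof}

\begin{proposition}\label{Lp}
Let $1<p<\infty$, and let $X$ be a nonzero closed subspace of $L_p(\mu)$ or of $\mathcal S_p$. Then $X$ is uniformly smooth and $\sigma(X)\le\sigma_p$.
\end{proposition}

\begin{proof}
Uniform smoothness of these spaces is classical. Let $K\subset[-1,1]^2$ be the set of pairs $(\E\xi,\E\xi\sg)$ over all random variables with $\E|\xi|^p\le1$. It contains $\pm(1,1)$, and it is convex because laws can be mixed. Hence, $h(a):=\sup\{b\mid(a,b)\in K\}$ is a finite concave function on $[-1,1]$. By Lemma~\ref{moment}, $h(0)\le\sigma_p$. If $\kappa$ is a supergradient of $h$ at $0$, then
\[
b\le\sigma_p+\kappa a\qquad\text{for all }(a,b)\in K.
\]
Let $x,y$ be unit vectors in $L_p(\mu)$, so that $Jx=x\sg$ and $Jy=y\sg$. Consider $\xi:=x/y$ on the set $\{y\ne0\}$ with the probability measure $|y|^pd\mu$. Then $\E|\xi|^p\le1$, $\E\xi=\ip{Jy}{x}$ and $\E\xi\sg=\ip{Jx}{y}$. Therefore,
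\[
\ip{Jx}{y}-\kappa\ip{Jy}{x}\le\sigma_p .
\]
Here $\kappa$ depends only on $p$. The two pairings are directional derivatives of the norm, so they depend only on its restriction to the span of $x$ and $y$. The inequality thus passes to subspaces. It also passes to $\mathcal S_p$, since every real two-dimensional subspace of $\mathcal S_p$ is isometric to a subspace of some $L_p(\mu)$ \cite[Corollary~1.5]{Hei}.
\end{proof}

\begin{remark}
The substitution $(1-t)/t=e^{2s/p}$ turns \eqref{sigmap} into
\[
\sigma_p=\max_{s>0}\frac{|\sinh(s/q-s/p)|}{\cosh^{1/p}(s/p)\,\cosh^{1/q}(s/q)} .
\]
Hence, $\sigma_p=\sigma_q$, and $\sigma_p/|p-2|\to\max_{s>0}s/\cosh s=0.6627\ldots$ as $p\to2$. Since $\varphi_p(1/3)\to1$ as $p\to\infty$, we have $\sigma_p\to1$ at both ends of the range of $p$. For $p=4$ and $\theta:=t(1-t)$, we get $\varphi_4(t)^4=\theta(1-4\theta)^2/(1-3\theta)^3$, which attains its maximum $4/27$ at $\theta=1/6$.
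\end{remark}

\section{Convergence of projection algorithms}\label{S4}

In this section, $X$ is a uniformly smooth Banach space, $\sigma:=\sigma(X)$, and $\kappa$ is as in \eqref{key}. The first theorem puts no assumptions on the individual sets beyond closedness.

\begin{theorem}\label{closed}
Suppose $\sigma<\eta<\hat\eta[\bO](\bar x)$.
\begin{enumerate}
\item There is $\lambda_0\in(0,1]$, depending only on $X$ and $\eta$, such that the averaged projections converge locally linearly at $\bar x$ for every $\lambda\in(0,\lambda_0]$.
\item If $\eta>4\sigma$, one can take $\lambda_0=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\sigma<\eta<1$, so $0<\kappa<2$. Choose $\delta>0$ for which the infimum in \eqref{eta} is at least $\eta$, and set $f(x):=\frac1m\sum_id(x,\Omega_i)^2$. Let $x\in B_{\delta/2}(\bar x)\setminus C$ and $\omega_i\in P_{\Omega_i}(x)$. Then $\omega_i\in B_\delta(\bar x)$. Denote
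\[
y_i:=x-\omega_i,\qquad y:=\frac1m\sum_{i=1}^my_i,\qquad y^*:=\frac1m\sum_{i=1}^mJy_i,\qquad r:=\frac1m\sum_{i=1}^m\|y_i\|,
\]
and $\phi(t):=\frac1m\sum_i\|y_i-ty\|^2$. The next iterate is $x-\lambda y$, and
\[
f(x-\lambda y)\le\phi(\lambda),\qquad\phi(0)=f(x),\qquad\|y\|\le r,\qquad f(x)/m\le r^2\le f(x).
\]

By \eqref{normal}, $\|y^*\|\ge\eta r>0$. Choose $e\in\Sp$ with $\ip{y^*}{e}=\|y^*\|$, so that $y^*=\|y^*\|Je$. Applying \eqref{key} to the pairs $(y_i,e)$ and averaging, we get $\|y^*\|\le\sigma r+\kappa\ip{Je}{y}$. Consequently,
\begin{equation}\label{descent}
\kappa\|y\|\ge\kappa\ip{Je}{y}\ge(\eta-\sigma)r,
\qquad
\ip{y^*}{y}\ge\tfrac12\eta(\eta-\sigma)r^2 .
\end{equation}
In each of the two cases, we find $\beta\in(0,1)$, independent of $x$, such that
\begin{equation}\label{decrease}
\phi(\lambda)\le\phi(0)-\lambda\beta r^2\qquad(0<\lambda\le\lambda_0).
\end{equation}

(i) Set $\beta:=\eta(\eta-\sigma)/2$. Choose $\lambda_0\in(0,1]$ such that $\|J(a-b)-Ja\|\le\beta/4$ whenever $\|a\|\le1$ and $\|b\|\le\lambda_0$. By homogeneity,
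\[
\|J(y_i-ty)-Jy_i\|\le\tfrac14\beta(\|y_i\|+r)\qquad(0\le t\le\lambda_0).
\]
For such $t$, \eqref{descent} gives
\[
\phi'(t)=-\frac2m\sum_{i=1}^m\ip{J(y_i-ty)}{y}\le-2\ip{y^*}{y}+\beta r^2\le-\beta r^2,
\]
which proves \eqref{decrease}.

(ii) Applying \eqref{key} to the pairs $(y_i-ty,y)$, we get
\[
\phi'(t)\le-2\kappa(1-t)\|y\|^2+2\sigma\|y\|(r+t\|y\|)\qquad(0\le t\le1).
\]
Hence, $\phi(0)-\phi(1)\ge\|y\|\bigl((\kappa-\sigma)\|y\|-2\sigma r\bigr)$. Here $\sigma<1/4$ and $\kappa>3/4$, so $\kappa-\sigma\ge2\kappa/3$. By \eqref{descent},
\[
\phi(0)-\phi(1)\ge\beta r^2,\qquad\text{where }\beta:=\tfrac13(\eta-\sigma)(\eta-4\sigma).
\]
As $\phi$ is convex, \eqref{decrease} holds with $\lambda_0=1$.

Set $c:=\sqrt{1-\lambda\beta/m}$. We have shown that, if $x_k\in B_{\delta/2}(\bar x)$, then
\[
f(x_{k+1})\le c^2f(x_k),\qquad\|x_{k+1}-x_k\|\le\sqrt{f(x_k)};
\]
for $x_k\in C$, this is trivial. Let $\|x_0-\bar x\|\le(1-c)\delta/4$. Since $f(x_0)\le\|x_0-\bar x\|^2$, induction shows that the iterates stay in $B_{\delta/2}(\bar x)$ and $\|x_{k+1}-x_k\|\le c^k\|x_0-\bar x\|$. They converge with rate $c$ to a point at which $f$ vanishes, that is, to a point of $C$.
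\end{proof}

In a Hilbert space, part (ii) reduces to \cite[Corollary~7]{KT}.

We next avoid the relaxation by restricting the sets. In accordance with \cite[Proposition~4.4]{LLM}, we call $\Omega$ \emph{super-regular} at $\bar x$ if, for each $\gamma>0$, there is $\delta>0$ such that
\begin{equation}\label{super}
\ip{x^*}{a-\omega}\le\gamma\|x^*\|\|a-\omega\|\qquad\bigl(a,\omega\in\Omega\cap B_\delta(\bar x),\ x^*\in N_\Omega(\omega)\bigr).
\end{equation}
In the Hilbert space theory, it is classical to follow the distance from the iterates to an interior point of $C$; cf.\ \cite{MS,GPR}. We use \eqref{key} to show that this distance still decreases if the point lies deep enough in $C$.

\begin{theorem}\label{common}
Suppose all the sets are super-regular at $\bar x$, and there are $e\in\Sp$, $\eta\in(\sigma,1]$ and $\delta>0$ such that
\begin{equation}\label{direction}
\ip{x^*}{e}\ge\eta\|x^*\|\qquad\bigl(x^*\in\widehat N_{\Omega_i}(\bar x,\delta),\ 1\le i\le m\bigr).
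\end{equation}
Then the averaged and the cyclic projections converge locally linearly at $\bar x$ for every $\lambda\in(0,1]$.
\end{theorem}

\begin{proof}
Set $\gamma:=(\eta-\sigma)/8$. By \eqref{direction}, $\hat\eta[\bO](\bar x)\ge\eta$. Decreasing $\delta$, we can assume that \eqref{super} holds for all the sets and, by Proposition~\ref{EB}, that
\begin{equation}\label{eb}
d(x,C)\le\frac2\eta\max_id(x,\Omega_i)\qquad(x\in B_\delta(\bar x)).
\end{equation}

Let $a\in C\cap B_{\delta/2}(\bar x)$, $0<R\le\delta/10$ and $z:=a-Re$. We first prove that, if $\|x-z\|\le(1+\gamma)R$ and $\omega\in P_{\Omega_i}(x)$, then
\begin{equation}\label{fejer}
\|(1-\lambda)x+\lambda\omega-z\|\le\|x-z\|-\gamma\lambda\,d(x,\Omega_i).
\end{equation}
We can assume that $y:=x-\omega\ne0$. Since $a\in\Omega_i$, we have $\|\omega-a\|\le2\|x-a\|\le5R$, and so $\omega\in B_\delta(\bar x)$. For $t\in[0,1]$, set
\[
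v_t:=x-ty-z=(1-t)y+(\omega-a)+Re .
\]
By \eqref{normal}, \eqref{super} and \eqref{direction}, $\ip{Jy}{v_t}\ge(\eta-5\gamma)R\|y\|>0$. In particular, $v_t\ne0$. Whenever $\|v_t\|\le(1+\gamma)R$, it follows that
\[
\ip{Jy}{v_t}\ge(\eta-6\gamma)\|y\|\|v_t\|=(\sigma+2\gamma)\|y\|\|v_t\|,
\]
and then \eqref{key}, with $0<\kappa<2$, yields
\begin{equation}\label{derivative}
\frac{d}{dt}\|v_t\|=-\frac{\ip{Jv_t}{y}}{\|v_t\|}\le-\gamma\|y\| .
\end{equation}
The function $t\mapsto\|v_t\|$ starts at or below the level $(1+\gamma)R$ and has a negative derivative at that level, so it never exceeds it. Thus, \eqref{derivative} holds on $[0,1]$, and \eqref{fejer} follows.

Set $s_k:=\lambda d(x_k,\Omega_{k+1})$ for the cyclic projections and $s_k:=\frac\lambda m\sum_id(x_k,\Omega_i)$ for the averaged ones, and let $T_k:=\sum_{j\ge k}s_j$. In both cases, $\|x_{k+1}-x_k\|\le s_k$ and
\begin{equation}\label{cycle}
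\max_id(x_k,\Omega_i)\le\frac m\lambda(s_k+\ldots+s_{k+m-1}).
\end{equation}
For the cyclic projections, this is because $d(x_k,\Omega_{j+1})\le s_k+\ldots+s_{j-1}+s_j/\lambda$ for $k\le j<k+m$. If $\|x_k-z\|\le(1+\gamma)R$, then \eqref{fejer} and the convexity of the norm give $\|x_{k+1}-z\|\le\|x_k-z\|-\gamma s_k$. Iterating, we obtain $T_k\le2R/\gamma$.

Suppose $\|x_k-\bar x\|<\gamma\delta/10$. Given any number $d$ with $d(x_k,C)<d<\gamma\delta/10$, choose $a\in C$ with $\|x_k-a\|\le d$ and set $R:=d/\gamma$. Then $a\in B_{\delta/2}(\bar x)$, $R\le\delta/10$ and $\|x_k-z\|\le(1+\gamma)R$. Letting $d\downarrow d(x_k,C)$, we get
\begin{equation}\label{tail}
T_k\le2\gamma^{-2}d(x_k,C).
\end{equation}

Let $(1+2\gamma^{-2})\|x_0-\bar x\|<\gamma\delta/10$. By \eqref{tail} with $k=0$, all the iterates satisfy $\|x_k-\bar x\|<\gamma\delta/10$, so \eqref{tail} holds for all $k$. Together with \eqref{eb} and \eqref{cycle}, it gives
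\[
T_k\le M(T_k-T_{k+m}),\qquad M:=\frac{4m}{\lambda\eta\gamma^2}.
\]
Hence, $T_{k+m}\le(1-1/M)T_k$. The sequence has a limit $\tilde x$ with $\|x_k-\tilde x\|\le T_k$, and $\tilde x\in C$ by \eqref{cycle}.
\end{proof}

We call $\bO$ a \emph{smooth inequality system} at $\bar x$ if $\Omega_i=\{x\mid g_i(x)\le0\}$, where $g_i\in C^1(X)$, $g_i(\bar x)=0$ and $g_i'(\bar x)\ne0$ for all $i$.

\begin{corollary}\label{smooth}
If $\bO$ is a smooth inequality system at $\bar x$ and $\hat\eta[\bO](\bar x)>\sigma$, then the averaged and the cyclic projections converge locally linearly at $\bar x$ for every $\lambda\in(0,1]$.
\end{corollary}

\begin{proof}
For $\omega\in\Omega_i$ near $\bar x$, the cone $N_{\Omega_i}(\omega)$ is $\R_+g_i'(\omega)$ if $g_i(\omega)=0$, and $\{0\}$ otherwise. Condition \eqref{super} follows from the strict differentiability of $g_i$ at $\bar x$. Let $u_i^*:=g_i'(\bar x)/\|g_i'(\bar x)\|$. By \eqref{eta}, the convex hull of $u_1^*,\ldots,u_m^*$ misses the open ball of radius $\hat\eta[\bO](\bar x)$ about the origin. By separation and reflexivity, there is $e\in\Sp$ with $\ip{u_i^*}{e}\ge\hat\eta[\bO](\bar x)$ for all $i$. The derivatives are continuous, so \eqref{direction} holds for any $\eta\in(\sigma,\hat\eta[\bO](\bar x))$ if $\delta$ is small.
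\end{proof}

\section{Sharpness of the threshold}\label{S5}

From now on, $1<p<\infty$, $p\ne2$ and $\bar x=0$. Multiplying the norm by a constant changes neither the projections nor \eqref{eta}. We therefore regard the elements of $\ell_p^n$ as random variables on $\{1,\ldots,n\}$ with the uniform probability, and use $\|x\|:=(\E|x|^p)^{1/p}$ and $\ip{u}{x}:=\E(ux)$. The vector $\one:=(1,\ldots,1)$ then has norm one. If $y\in\Sp$, $u:=Jy$ and $H:=\{x\mid\ip{u}{x}\le0\}$, then the only point of $P_H(x)$ is
\begin{equation}\label{PH}
x-\ip{u}{x}_+\,y .
\end{equation}

Set $\sigma_{p,m}:=\max_{0<k<m}\varphi_p(k/m)$. This number is positive for $m\ge3$ and tends to $\sigma_p$ as $m\to\infty$.

\begin{theorem}\label{half}
Let $m\ge3$ and $0\le\eta<\sigma_{p,m}$. There is a collection $\bO$ of $m$ half-spaces in $\ell_p^m$, with boundaries through $0$, such that $\hat\eta[\bO](0)>\eta$ and the following holds. For each of the two algorithms and every $\lambda\in(0,1]$, there are $\rho>1$ and nonzero starting points $x_0$ arbitrarily close to $0$ for which $\|x_k\|=\rho^k\|x_0\|$ for all $k$.
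\end{theorem}

\begin{proof}
By \eqref{wt}, there is a unit vector $w\in\ell_p^m$ with $\E w=0$ and $\E Jw=\sigma_{p,m}$. For small $\varepsilon>0$, the vectors $y:=(w-\varepsilon\one)/\|w-\varepsilon\one\|$ and $u:=Jy$ satisfy
\[
\E y<0,\qquad\E u>\eta .
\]
Let $S$ be the cyclic shift of the coordinates, and define
\[
\Omega_i:=\{x\mid\ip{S^{i-1}u}{x}\le0\}\qquad(1\le i\le m).
\]
Lemma~\ref{cone} with $e=\one$ gives $\hat\eta[\bO](0)\ge\E u>\eta$. By \eqref{PH}, both iterations are positively homogeneous, so it suffices to find one starting point for each.

Since $\frac1m\sum_iS^{i-1}y=(\E y)\one$, a step of the averaged projections takes $\one$ to $\rho\one$, where $\rho:=1-\lambda\,\E u\,\E y>1$. Thus, $x_0=\one$ works.

For the cyclic projections, consider the continuous function
\[
F(\rho):=\ip{u}{(I-\rho S)^{-1}y}=\frac{\E u\,\E y}{1-\rho}+\ip{u}{(I-\rho S)^{-1}(y-(\E y)\one)}\qquad(\rho>1).
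\]
The operator $I-S$ is invertible on the invariant subspace $\{x\mid\E x=0\}$, so the last term stays bounded as $\rho\downarrow1$. Hence, $F(\rho)\to+\infty$ as $\rho\downarrow1$, while $F(\rho)\to0$ as $\rho\to\infty$. Choose $\rho>1$ with $F(\rho)=1/\lambda$, and set $x_0:=\lambda(I-\rho S)^{-1}y$. Then
\[
\ip{u}{x_0}=1,\qquad x_0-\lambda y=\rho Sx_0 .
\]
If $x_k=\rho^kS^kx_0$, then $\ip{S^ku}{x_k}=\rho^k$, and \eqref{PH} gives
\[
x_{k+1}=\rho^kS^k(x_0-\lambda y)=\rho^{k+1}S^{k+1}x_0 .
\]
As $S$ is an isometry, the claim follows by induction.
\end{proof}

With $\varepsilon=0$, the construction produces cycles with steps of equal length.

\begin{example}\label{three}
In $\ell_4^3$, consider the half-spaces
\[
\Omega_1:\ 8\xi_1\le\xi_2+\xi_3,\qquad
\Omega_2:\ 8\xi_2\le\xi_1+\xi_3,\qquad
\Omega_3:\ 8\xi_3\le\xi_1+\xi_2 .
\]
By Lemma~\ref{cone}, $\hat\eta[\bO](0)\ge\varphi_4(1/3)=(2/27)^{1/4}>1/2$, so $\hat c=1-2\hat\eta^2<1/2=1/(m-1)$. The projection of $x=(\xi_1,\xi_2,\xi_3)$ onto $\Omega_1$ is
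\[
x-\tfrac1{18}(8\xi_1-\xi_2-\xi_3)_+\,(2,-1,-1),
\]
and the other two are obtained by symmetry. For every $s>0$, the cyclic projections with $\lambda=1$ run through the infeasible cycle
\[
s(5,3,1)\ \to\ s(1,5,3)\ \to\ s(3,1,5)\ \to\ s(5,3,1).
\]
The sets are convex and the steps have equal lengths. Thus, every assumption of \cite[Theorem~3]{KT} is met except that the space is not Hilbert, and its conclusion fails. The infeasible points $s\one$ are fixed by the averaged projections, so the conclusion of \cite[Corollary~7]{KT} fails too.
\end{example}

The obstruction for averaged projections persists under any change to an equivalent norm.

\begin{proposition}\label{renorm}
Suppose a Banach space $X$ contains an isomorphic copy of $\ell_p$, and $0\le\eta<\sigma_p$. There are a finite collection $\bO$ of half-spaces in $X$ with $\hat\eta[\bO](0)>\eta$ and a vector $e\in\Sp$ such that, for all $s>0$ and $\lambda\in(0,1]$, we have $se\notin C$ and the constant sequence $x_k=se$ is generated by the averaged projections.
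\end{proposition}

\begin{proof}
Choose a prime $m$ with $\sigma_{p,m}>\eta$. By \eqref{wt}, there is a unit vector $w\in\ell_p^m$ with $\E w=0$ and $\E Jw>\eta$ that takes one value on the first $l$ coordinates, $0<l<m$, and another on the rest. Set $y_i:=S^{i-1}w$ and $Ax:=\sum_i\ip{Jy_i}{x}y_i$. The discrete Fourier coefficients of $w$ and $Jw$ at nonzero frequencies do not vanish, because $1+\zeta+\ldots+\zeta^{l-1}\ne0$ for every $m$th root of unity $\zeta\ne1$. Hence, the kernel of the circulant operator $A$ is $\R\one$.

By Krivine's theorem \cite{Kri}, a space containing an isomorphic copy of $\ell_p$ contains almost isometric copies of each $\ell_p^m$. So there are linear maps $T_j:\ell_p^m\to X$ with $\|x\|\le\|T_jx\|\le(1+1/j)\|x\|$. Choose unit functionals $x_{ij}^*\in X^*$ with $\ip{x_{ij}^*}{T_jy_i}=\|T_jy_i\|$. Every cluster point of $(T_j^*x_{ij}^*)_j$ has norm at most one and takes the value one at $y_i$. Therefore, $T_j^*x_{ij}^*\to Jy_i$, and the operators
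\[
A_jx:=\sum_{i=1}^m\frac{\ip{x_{ij}^*}{T_jx}}{\|T_jy_i\|}\,y_i
\]
converge to $A$. Their ranges lie in $\{x\mid\E x=0\}$, so $A_jz_j=0$ for some unit vectors $z_j$. After a choice of signs, $z_j\to\one$.

Fix $j$ so large that $e:=T_jz_j/\|T_jz_j\|$ satisfies $\ip{x_{ij}^*}{e}>\eta$ for all $i$, and let $\Omega_i:=\{x\mid\ip{x_{ij}^*}{x}\le0\}$. Then $se\notin C$, and $\hat\eta[\bO](0)>\eta$ by Lemma~\ref{cone}. The point $se-s\ip{x_{ij}^*}{e}\,T_jy_i/\|T_jy_i\|$ belongs to $P_{\Omega_i}(se)$. The mean of these points is $se$, since $A_jz_j=0$.
\end{proof}

It remains to show that the relaxation in Theorem~\ref{closed}~(i) is needed. This takes two lemmas. Fix $t$ with $\varphi_p(t)=\sigma_p$ and $(p-2)(1-2t)>0$, and write $w:=w_t$. Then $\E w\sg=\sigma_p$.

\begin{lemma}\label{chord}
There are $b>0$ and $\theta>1$ such that $\E|b-\theta w|^p=1$ and $\E(b-\theta w)\sg>\sigma_p$.
\end{lemma}

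\begin{proof}
The function $\Phi(s):=\E|s-w|^p$ is strictly convex and coercive, with $\Phi(0)=1$ and $\Phi'(0)=-p\sigma_p<0$. Hence, there is $h>0$ such that $\Phi(2h)=1$ and $\Phi<1$ on $(0,2h)$. It suffices to prove that
\begin{equation}\label{slope}
\E(2h-w)\sg>\sigma_p ,
\end{equation}
since we can then take $\theta:=\Phi(s)^{-1/p}$ and $b:=\theta s$ with $s$ slightly less than $2h$.

The functions
\[
D(c):=|c+h|^p-|c-h|^p,\qquad G(c):=(c+h)\sg+(c-h)\sg
\]
are odd, and $D$ is strictly increasing. As $\E D(h-w)=\Phi(2h)-\Phi(0)=0$, the variable $h-w$ takes a value $c_1>0$ with probability $1-t$ and a value $-c_2<0$ with probability $t$, and $(1-t)D(c_1)=tD(c_2)$. Thus, $c_2-c_1$ has the sign of $1-2t$, which is the sign of $p-2$. Furthermore,
\begin{equation}\label{GD}
\E(2h-w)\sg-\sigma_p=\E G(h-w)=(1-t)D(c_1)\left(\frac{G(c_1)}{D(c_1)}-\frac{G(c_2)}{D(c_2)}\right).
\end{equation}
For $c>0$, the number $\tau:=(c-h)/(c+h)\in(-1,1)$ increases with $c$, and
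\[
2h\,\frac{G(c)}{D(c)}=\frac{(1-\tau)(1+\tau\sg)}{1-|\tau|^p}=1-\psi(\tau),
\qquad\psi(\tau):=\frac{\tau-\tau\sg}{1-|\tau|^p}.
\]
The function $\psi$ is odd, and $\psi(e^{-2s})=\sinh((p-2)s)/\sinh(ps)$ for $s>0$. The absolute value of this ratio strictly decreases in $s$, because $0<|p-2|<p$ and $s\coth s$ strictly increases. Hence, $(p-2)\psi$ strictly increases on $(-1,1)$, and the right-hand side of \eqref{GD} has the sign of $(p-2)(c_2-c_1)>0$. This proves \eqref{slope}.
\end{proof}

Given a partition of a probability space into two blocks, we write $\bar y$ for the function obtained from $y$ by averaging over each block.

\begin{lemma}\label{data}
There are $n$, a partition of $\{1,\ldots,n\}$ into two blocks, and unit vectors $y\in\ell_p^n$ and $v\in\ell_q^n$ such that, with $u:=Jy$,
\begin{equation}\label{four}
\E u>\sigma_p,\qquad\ip{u}{\bar y}>0,\qquad\E v>\sigma_p,\qquad\ip{v}{y-\bar y}>1 .
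\end{equation}
\end{lemma}

\begin{proof}
We first work on a space with four atoms carrying $w$ and an independent event $A$ of small probability $\varepsilon>0$. The blocks are $A$ and its complement. With $b$ and $\theta$ from Lemma~\ref{chord}, set $y:=b-\theta w$ on $A$ and $y:=w$ off $A$. Then $\|y\|=1$, and $\bar y$ equals $b$ on $A$ and $0$ off $A$. The first two inequalities in \eqref{four} follow from Lemma~\ref{chord}.

As $w$ does not vanish, the function
\[
N(\varepsilon,s):=\|y-\bar y+s\one\|=\bigl((1-\varepsilon)\E|s+w|^p+\varepsilon\E|s-\theta w|^p\bigr)^{1/p}
\]
is infinitely differentiable near $(0,0)$. At this point,
\[
N=1,\qquad N_s=\sigma_p,\qquad N_\varepsilon=\frac{\theta^p-1}{p}>0,\qquad N_{ss}=(p-1)\bigl(\E|w|^{p-2}-\sigma_p^2\bigr)>0 .
\]
The last inequality is the Cauchy--Schwarz inequality $(\E w\sg)^2\le\E|w|^p\,\E|w|^{p-2}$, which is strict because $w$ is not constant. Choose $K$ such that $N_{s\varepsilon}+KN_{ss}>0$ at $(0,0)$. Set $s:=K\varepsilon$ and $v:=J(y-\bar y+s\one)/N(\varepsilon,s)$. Then $\|v\|=1$, and
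\begin{align*}
\E v&=N_s(\varepsilon,s)=\sigma_p+\varepsilon\,(N_{s\varepsilon}+KN_{ss})(0,0)+O(\varepsilon^2),\\
\ip{v}{y-\bar y}&=N(\varepsilon,s)-sN_s(\varepsilon,s)=1+\varepsilon N_\varepsilon(0,0)+O(\varepsilon^2).
\end{align*}
So \eqref{four} holds for small $\varepsilon>0$.

Now replace the probabilities of the four atoms by nearby rational ones, rescale $y$ and $v$ to unit norm, and recompute $u$ and $\bar y$. The inequalities, being strict, are preserved. It remains to split the atoms into $n$ points of equal probability.
\end{proof}

\begin{theorem}\label{saw}
For some $n$, there are a finite collection $\bO$ of closed sets in $\ell_p^n$ with $\hat\eta[\bO](0)>\sigma_p$ and a number $\rho>1$ with the following property. From some nonzero points $x_0$ arbitrarily close to $0$, the averaged projections with $\lambda=1$ generate sequences satisfying $\|x_k\|=\rho^k\|x_0\|$ for all $k$.
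\end{theorem}

\begin{proof}
Take $y$, $u$, $v$ from Lemma~\ref{data}, and set
\[
\eta:=\min\{\E u,\E v\}>\sigma_p,\qquad\rho:=\ip{v}{y-\bar y}>1,\qquad\alpha:=\ip{v}{y}\le1 .
\]
Note that $\bar y\ne0$ and $-\ip{v}{\bar y}=\rho-\alpha$. For $k\in\Z$, define
\[
z_k:=-\frac{\rho^k}{\rho-1}\,\bar y,\qquad\omega_k:=z_k-\rho^ky,\qquad
W_k:=\{x\mid\ip{u}{x-\omega_k}\le0,\ \ip{v}{x-\omega_k}\le0\}.
\]
Let $\Omega$ be the closure of the union of the wedges $W_k=\rho^kW_0$. It contains $0=\lim_{k\to-\infty}\omega_k$.

We claim that $\omega_k\in P_\Omega(z_k)$. As $\omega_k\in\Omega$ and $\|z_k-\omega_k\|=\rho^k$, it suffices, by scaling, to check that $d(z_j,W_0)\ge\rho^j$ for all $j\in\Z$. We have $z_j-\omega_0=y-\nu_j\bar y$, where $\nu_j:=(\rho^j-1)/(\rho-1)$. If $j\le0$, then $\nu_j\le0$ and
\[
d(z_j,W_0)\ge\ip{u}{z_j-\omega_0}=1-\nu_j\ip{u}{\bar y}\ge1\ge\rho^j .
\]
If $j\ge1$, then $\nu_j\ge1$ and
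\[
d(z_j,W_0)\ge\ip{v}{z_j-\omega_0}=\alpha+\nu_j(\rho-\alpha)=\rho^j+(\nu_j-1)(1-\alpha)\ge\rho^j .
\]
This proves the claim.

Let $\Gamma$ be the group of permutations of the coordinates that preserve each block, and let $\bO$ consist of the sets $\pi\Omega$ indexed by $\pi\in\Gamma$. Each wedge is stable under adding $tB_\eta(-\one)$, $t\ge0$, and so are the sets $\pi\Omega$. By Lemma~\ref{cone}, $\hat\eta[\bO](0)\ge\eta>\sigma_p$. Every $\pi\in\Gamma$ is an isometry fixing $z_k$, so $\pi\omega_k\in P_{\pi\Omega}(z_k)$. Finally,
\[
\frac1{|\Gamma|}\sum_{\pi\in\Gamma}\pi\omega_k=z_k-\rho^k\bar y=z_{k+1}.
\]
Thus, for every $l$, the sequence $x_k:=z_{k-l}$ is generated by the averaged projections with $\lambda=1$. Its starting point tends to $0$ as $l\to\infty$.
\end{proof}

To summarize, define the \emph{threshold} of a convergence property on a class of collections as the infimum of all $\eta\ge0$ such that the property holds for every collection of the class, of any finite size, with $\hat\eta[\bO](\bar x)>\eta$.

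\begin{corollary}\label{main}
Let $1<p<\infty$, $p\ne2$, and let $X$ be an infinite dimensional space $L_p(\mu)$ or the Schatten class $\mathcal S_p$ on $\ell_2$.
\begin{enumerate}
\item On smooth inequality systems, the threshold of local linear convergence equals $\sigma_p$ for both algorithms and every $\lambda\in(0,1]$.
\item On arbitrary closed sets, the threshold of local linear convergence of the averaged projections for all sufficiently small $\lambda$ equals $\sigma_p$.
\item On arbitrary closed sets, the threshold of local linear convergence of the averaged projections with $\lambda=1$ is strictly greater than $\sigma_p$ and at most $\min\{1,4\sigma_p\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Proposition~\ref{Lp}, Corollary~\ref{smooth}, Theorem~\ref{closed}, and the inequality $\hat\eta\le1$.

For every $n$, there is a linear projection $Q$ of norm one from $X$ onto a subspace isometric to $\ell_p^n$. In $L_p(\mu)$, take $Qx:=\sum_{j=1}^n\ip{Jf_j}{x}f_j$ with disjointly supported unit vectors $f_j$. In $\mathcal S_p$, keep only the real parts of the first $n$ diagonal entries. Replace the sets $\Omega_i$ of Theorems~\ref{half} and~\ref{saw} by $Q^{-1}(\Omega_i)$. Half-spaces remain half-spaces, and the assumption of Lemma~\ref{cone} holds with the same $e$ and $\eta$. If $x$ is in the range of $Q$ and $z\in Q^{-1}(\Omega_i)$, then $\|x-z\|\ge\|x-Qz\|\ge d(x,\Omega_i)$. Hence, the divergent sequences are still generated by the algorithms. Since $\sigma_{p,m}\to\sigma_p$, the lower bounds follow.
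\end{proof}

\begin{remark}
We have not determined the exact value in Corollary~\ref{main}~(iii), and the upper bound there gives a convergence result only when $\sigma_p<1/4$. The borderline case $\hat\eta=\sigma_p$, the thresholds for a fixed number of sets, and the threshold for cyclic projections on general convex sets are also left open.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BL} Bargetz, C., Luggin, F.: Observations on the metric projection in finite dimensional Banach spaces. arXiv:2305.19908 (2023)
\bibitem{CW} Chmieli\'nski, J., W\'ojcik, P.: Approximate symmetry of Birkhoff orthogonality. J. Math. Anal. Appl. \textbf{461}, 625--640 (2018)
\bibitem{DP} Dao, M.N., Phan, H.M.: Linear convergence of projection algorithms. Math. Oper. Res. \textbf{44}, 715--738 (2019)
\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Transversality and alternating projections for nonconvex sets. Found. Comput. Math. \textbf{15}, 1637--1651 (2015)
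\bibitem{FR} Fitzpatrick, S., Reznick, B.: Skewness in Banach spaces. Trans. Amer. Math. Soc. \textbf{275}, 587--597 (1983)
\bibitem{GPR} Gubin, L.G., Polyak, B.T., Raik, E.V.: The method of projections for finding the common point of convex sets. USSR Comput. Math. Math. Phys. \textbf{7}(6), 1--24 (1967)
\bibitem{Hei} Hein\"avaara, O.: Tracial joint spectral measures. Invent. Math. \textbf{239} (2025). Numbering as in arXiv:2310.03227
\bibitem{Kri} Krivine, J.-L.: Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es. Ann. of Math. \textbf{104}, 1--29 (1976)
\bibitem{Kru05} Kruger, A.Y.: Stationarity and regularity of set systems. Pac. J. Optim. \textbf{1}, 101--126 (2005)
\bibitem{Kru09} Kruger, A.Y.: About stationarity and regularity in variational analysis. Taiwanese J. Math. \textbf{13}, 1737--1785 (2009)
\bibitem{KT} Kruger, A.Y., Thao, N.H.: About uniform regularity of collections of sets. Serdica Math. J. \textbf{39}, 287--312 (2013). Numbering as in arXiv:1305.0079
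\bibitem{LLM} Lewis, A.S., Luke, D.R., Malick, J.: Local linear convergence for alternating and averaged nonconvex projections. Found. Comput. Math. \textbf{9}, 485--513 (2009)
\bibitem{LTT} Luke, D.R., Thao, N.H., Tam, M.K.: Quantitative convergence analysis of iterated expansive, set-valued mappings. Math. Oper. Res. \textbf{43}, 1143--1176 (2018)
\bibitem{MS} Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canad. J. Math. \textbf{6}, 393--404 (1954)
\bibitem{Pin} Pinelis, I.: Relationships between the first four moments. Amer. Math. Monthly \textbf{122} (2015)
\bibitem{SS} Shargorodsky, E., Sharia, T.: Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925 (2020)
\bibitem{Sti} Stiles, W.J.: Closest-point maps and their products. Nieuw Arch. Wisk. (3) \textbf{13}, 19--29 (1965)
\end{thebibliography}
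\end{document}
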